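\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}\def\E{\mathbb{E}}\def\Pr{\mathbb{P}}
\def\N{\mathcal{N}}\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The price of universality in sparse recovery\\ from sinusoidal feature maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $s$-sparse vector in $\R^n$ of norm at most $R$ is determined, to unit accuracy, by $O(s\ln n+s\ln R)$ noisy random sinusoidal features. The efficient method of Soltani and Hegde uses on the order of $s\ln n\cdot\ln R$. Both feature maps are universal: they can be drawn without knowing the basis in which the data is sparse.

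We show that the product is a computational barrier shared by all universal designs. Let $C$ be the Shannon capacity of one feature. For $s=n^{o(1)}$ and large $R$, the optimal number of features is $(2+o(1))\,s\ln n\ln R/C$, in the following sense. A polynomial-time two-stage algorithm attains it, and no mixing of Gaussian measurements lets a low-degree decoder do better. If learning with errors is subexponentially hard, the lower bound holds, up to a factor $O(\ln^2 s)$, for every universal matrix of subexponential norm and every polynomial-size decoder. Consequently, universal one-bit quantizers cannot be decoded efficiently at their Kolmogorov-entropy rate. Both lower bounds come from a conservation law that limits the information a feature map carries across scales.
\end{abstract}

\section{Introduction}

\subsection{Setup}

A sinusoidal feature map, as used in kernel methods~\cite{RR}, records a vector $x\in\R^n$ through
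\begin{equation}\label{eq:intro}
y=\exp(iAx)+e,\qquad A\in\R^{m\times n},
\end{equation}
where the exponential acts entrywise and $e$ is noise. Suppose that $x$ is $s$-sparse, that $\|x\|_2\le R$, and that we want it to accuracy $1$. Other accuracies follow by rescaling, so $R$ is the dynamic range.

Soltani and Hegde~\cite{SH} made this problem tractable by choosing $A=DB$, with $B$ Gaussian and $D$ a stack of random diagonal matrices. They estimate each entry of $Bx$ by a matched filter and then run a sparse recovery algorithm. This costs the $s\ln(n/s)$ measurements of compressed sensing, multiplied by about $\ln R$. Exhaustive search needs only the sum $s\ln(n/s)+s\ln R$.

Can a better matrix and a better algorithm remove the multiplicative overhead? We ask this for \emph{universal} designs, where the sparsity basis is given to the decoder but not to whoever chooses $A$. Universality is one of the main reasons for using random measurements~\cite{BDDW}, and the maps of both \cite{RR} and \cite{SH} have it. The same question arises in Boufounos's universal quantization~\cite{Bou}, which attains the Kolmogorov entropy of the signal class and leaves efficient reconstruction open.

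\subsection{Contributions}

Let $C$ be the capacity of one feature, and put
\begin{equation}\label{eq:mstar}
m^*=\frac{2s\ln n\,\ln R}{C}.
\end{equation}
We first show that a tuned version of the two-stage method works in polynomial time with $(1+\eps)m^*$ features (Theorem~\ref{thm:upper}). Our main results are the converses.

For \emph{every} matrix $D$, a decoder of low degree in the columns of $B$ has relative squared error at least $1-m/m^*-o(1)$, averaged over the scales of the signal, when $s=n^{o(1)}$ (Theorem~\ref{thm:ld}). Such a decoder may process $y$ arbitrarily, and its degree may be any $o(s)$. This result is unconditional, and the threshold $m^*$ is attained within the class. So the architecture of~\cite{SH} is optimal there, including the leading constant.

Under the learning with errors (LWE) assumption, every universal design and every polynomial-size decoder need $m=\Omega(m^*/\ln^2s)$, in the parameter range~\eqref{eq:regime} (Theorem~\ref{thm:lwe} and Corollary~\ref{cor:any}). For some classes of signals this is polynomially more than exhaustive search needs. At high precision we also obtain a reduction with the exact constant: an efficient decoder for $m$ features yields one, with a reduced success probability, for $(1+\eps)mC/\ln R$ ordinary linear measurements (Theorem~\ref{thm:red}).

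We do not remove the factor $\ln^2 s$ under LWE alone, and our lower bounds do not concern matrices tailored to a known basis.

\subsection{Techniques}

The difficulty is that the design is arbitrary. Its rows can have any lengths and any arithmetic relations, and the method of~\cite{SH} shows that such relations can make inversion easy. We control all designs through one quantity. Feed the map a Gaussian vector $g$ at gain $\alpha$, and let $\lambda(\alpha)=\E\|\E[g\mid y]\|_2^2$. For $r$ noiseless linear measurements this would equal $r$. Since $x\mapsto\exp(iAx)$ is a homomorphism, the chain rule gives
\[
\int_0^\infty\lambda(\alpha)\,\frac{d\alpha}{\alpha}\le mC .
\]
At a typical gain in $[1,R]$, therefore, the features are worth only $mC/\ln R$ linear measurements. They may contain much more information than that, and we must show that the rest cannot be used.

For low-degree decoders, we use forward and reverse hypercontractivity to turn a bound on Shannon information into pointwise bounds on the likelihood of every small set of columns. For general decoders, we observe that the difference of two posterior samples is an approximate period of the map. These periods generate a well-conditioned lattice in all but about $\lambda(\alpha)$ dimensions, and we hide LWE samples in the columns of $B$ modulo this lattice.

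\subsection{Comparison with prior work}

Decoupled designs were introduced for this problem in~\cite{SH}, using the matched filter of~\cite{ERW}, and extended to quantized modulo measurements in~\cite{SSH}. Refining an estimate from coarse to fine scales is standard; see, e.g.,~\cite{BouH}. Section~\ref{sec:alg} only sharpens the constants in these ideas.

The earlier hardness results known to us concern a specified ensemble. Continuous LWE~\cite{BRST} and its consequences~\cite{SZB,GVV} show that maps with independent Gaussian rows are hard to invert, and \cite{GVV} covers sparse signals. They do not limit what a redesigned map can achieve. Likewise, \cite{FP} proves a sharp low-degree bound for detection in Gaussian sparse regression. The lower bound of Do Ba, Indyk, Price and Woodruff~\cite{DIPW} does apply to every matrix, and its peeling of scales is the ancestor of our conservation law. However, it needs approximately sparse signals with many scales present at once. For exactly sparse signals the product bound is false without a computational restriction.

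Our decoder class is a form of low coordinate degree~\cite{Kun}. Its analysis borrows conditioning from~\cite{FP} and projection onto an orthogonal family from~\cite{SW,SoW}. The reduction uses the lossy-matrix argument of~\cite{GKPV} and Gaussian lifting as in~\cite{Pei,GVV}.

\section{Mathematical model and algorithm}\label{sec:alg}

Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and limits are taken as $n\to\infty$. We study
\begin{equation}\label{eq:model}
y=\exp(iDBx)+e .
\end{equation}
Here $B\in\R^{q\times n}$ has i.i.d.\ $\N(0,1)$ entries and columns $b_1,\dots,b_n$. The design $D\in\R^{m\times q}$ is arbitrary and independent of $B$. The real and imaginary parts of the entries of $e$ are i.i.d.\ $\N(0,\sigma^2)$. Taking $D=I$ gives the map of~\cite{RR}, and stacked diagonal blocks give that of~\cite{SH}. More generally, any matrix $A$ takes this form when the sparsity basis is a Gaussian matrix. Corollary~\ref{cor:any} treats orthonormal bases.

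The capacity $C=C(\sigma)$ is the maximum of $I(\Theta;e^{i\Theta}+e_1)$ over laws of $\Theta$. By symmetry and concavity, the uniform law attains it. Thus
\begin{equation}\label{eq:cap}
C=\E\big[\re V/\sigma^2-\ln I_0(|V|/\sigma^2)\big],\qquad V=1+e_1,\qquad I_0(a)=\frac1{2\pi}\int_0^{2\pi}e^{a\cos\phi}\,d\phi .
\end{equation}
We have $C\le\ln(1+1/(2\sigma^2))$, and $C=\ln(1/\sigma)+O(1)$ as $\sigma\to0$~\cite{Wyn}.

All our lower bounds use \emph{flat signals}
\begin{equation}\label{eq:flat}
x=\alpha w/\sqrt s ,
\end{equation}
where $w$ is the indicator of a uniformly random $s$-subset $S\subseteq[n]$ and $\ln\alpha$ is uniform on $[0,\ln R]$. The decoder is told $\alpha$.

For comparison, consider exhaustive search with $D=I$ and fixed $\sigma$. The score $m^{-1}\re\langle y,\exp(iBx')\rangle$ is an average of $m$ i.i.d.\ subgaussian terms with mean $e^{-\|x-x'\|^2/2}$. By a union bound, its maximizer over a $\frac12$-net $\mathcal X$ of the signal class is within distance $1$ of $x$, with high probability, once $m$ is a large multiple of $\ln|\mathcal X|$. Hence $O(s\ln n+s\ln R)$ features suffice for $s$-sparse signals, and $O(s\ln n+\ln R)$ suffice for flat ones.

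\subsection{Line spectral estimation}

Matched filtering with random sample times operates at capacity.

\begin{lemma}\label{lem:tone}
Fix $\sigma,\eps>0$. There are $\eta,\Delta,c_1>0$ such that the following holds for large $M$. Let $|\omega|\le M$ and $k=\lceil(1+\eps)\ln M/C\rceil$. Let $t_1,\dots,t_k$ be i.i.d.\ uniform on $[0,1]$, and let $u_j=e^{it_j\omega}+e_j$. If $\widehat\omega(u,t)$ maximizes $\re\sum_ju_je^{-it_jv}$ over $v\in\eta\Z\cap[-M,M]$, then $|\widehat\omega-\omega|\le\Delta$ with probability at least $1-M^{-c_1}$.
\end{lemma}

\begin{proof}
The variables $V_j=u_je^{-it_j\omega}$ are i.i.d.\ copies of $V$, independent of $t$. Set $\delta=\eps C/(4+4\eps)$, $\eta=\delta\sigma^2/\E|V|$, $\Delta=2\pi/\delta$, and
\[
X_j=(\re V_j-\eta|V_j|)/\sigma^2-\ln I_0(|V_j|/\sigma^2).
\]
A grid point within $\eta$ of $\omega$ scores at least $\sum_j(\re V_j-\eta|V_j|)$. If $|v-\omega|>\Delta$, then $t_j(\omega-v)\bmod2\pi$ has density at most $e^\delta/(2\pi)$. By the exponential Markov inequality, conditionally on the $V_j$, such a $v$ reaches that score with probability at most $\exp(k\delta-\sum_jX_j)$.

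Each $X_j$ is a Lipschitz function of a Gaussian, with mean $C-\delta$ by~\eqref{eq:cap}. So $\sum_jX_j\ge k(C-2\delta)$ except with probability $e^{-\Omega(k)}$. Since $k(C-3\delta)\ge(1+\eps/4)\ln M$, a union bound over the $O(M)$ grid points finishes the proof.
\end{proof}

\subsection{Sparse recovery}

To keep the grid small, we apply the lemma in rounds. Set
\[
q=\lceil(2+\eps)s\ln(n/s)\rceil,\quad M=(q\ln R)^{2/c_1},\quad R_a=qR\,(\Delta/M)^a,\quad N=\Big\lceil\frac{\ln(q^2R)}{\ln(M/\Delta)}\Big\rceil .
\]
For each round $a=0,\dots,N-1$, the matrix $D$ contains $k$ diagonal $q\times q$ blocks whose diagonal entries are i.i.d.\ uniform on $[0,M/R_a]$. The decoder is Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Multiscale version of \textsc{MF-Sparse}~\cite{SH}}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} $y,D,B,R$ \qquad \textbf{Output:} $\widehat x$
\State \textbf{Stage 1:} $\widehat z\gets0$
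\For{$l=1,\dots,q$ and $a=0,\dots,N-1$}
\State $\tau\gets$ the $k$ nonzero entries of round $a$ in column $l$ of $D$
\State $u\gets$ the corresponding features, multiplied entrywise by $\exp(-i\widehat z_l\tau)$
\State $\widehat z_l\gets\widehat z_l+(R_a/M)\,\widehat\omega(u,R_a\tau/M)$
\EndFor
\State \textbf{Stage 2:} $\widehat x\gets\argmin\{\|x'\|_1:\|Bx'-\widehat z\|\le1\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sample complexity of the two-stage method]\label{thm:upper}
Fix $\sigma>0$ and $\eps\in(0,1)$. Suppose that $n/s\to\infty$ and $\ln R/\ln(s\ln n)\to\infty$. For large $n$, the design above has
\[
m\le(2+5\eps)\,s\ln(n/s)\ln R/C .
\]
Algorithm~\ref{alg} runs in time $\mathrm{poly}(n,\ln R)$. For each $s$-sparse $x$ with $\|x\|\le R$, it returns $\widehat x$ with $\|\widehat x-x\|\le1$, with probability $1-o(1)$.
\end{theorem}

\begin{proof}
We have $m=qNk$, and $Nk=(1+\eps+o(1))\ln R/C$ because $\ln M=o(\ln R)$. Let $z=Bx$, so that $\|z\|_\infty\le R_0$ with probability $1-o(1)$. If $|z_l-\widehat z_l|\le R_a$ before round $a$, Lemma~\ref{lem:tone} with $\omega=(z_l-\widehat z_l)M/R_a$ gives $|z_l-\widehat z_l|\le R_{a+1}$ after it. The total failure probability is at most $qNM^{-c_1}=o(1)$. At the end, $\|z-\widehat z\|_\infty\le1/q$.

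By \cite[Corollary 3.5 and (4.2)]{Tro}, with probability at least $1-e^{-t^2/2}$, whenever $\|z-\widehat z\|\le1$ the second stage has error at most
\[
2\big/\big[\sqrt{q-1}-\sqrt{2s\ln(n/s)+2s}-t\big]_+ .
\]
This is $o(1)$ for $t=q^{1/4}$.
\end{proof}

\section{A conservation law}

Let $g\sim\N(0,I_q)$, and define
\[
Y_\alpha=\exp(i\alpha Dg)+e,\qquad\lambda_\sigma(\alpha)=\E\big\|\E[g\mid Y_\alpha]\big\|^2 .
\]
For a flat signal, $y=Y_\alpha$ with $g=Bw/\sqrt s$.

\begin{lemma}[Conservation across scales]\label{lem:cons}
Let $\rho\in(0,1)$ and write $g=\sqrt\rho\,u+\sqrt{1-\rho}\,v$, with $u,v$ independent standard Gaussian vectors. For every $D$,
\[
\int_0^\infty I(u;Y_\alpha)\frac{d\alpha}\alpha\le\frac{mC}{2}\ln\frac1{1-\rho},
\qquad
\int_0^\infty\lambda_\sigma(\alpha)\frac{d\alpha}\alpha\le mC .
\]
\end{lemma}

\begin{proof}
Let $F(\alpha)=I(g;Y_\alpha)$. The noise is memoryless, so $0\le F\le mC$. Given $u$, we may multiply $Y_\alpha$ entrywise by $\exp(-i\alpha\sqrt\rho\,Du)$, which preserves the law of the noise. Hence $I(v;Y_\alpha\mid u)=F(\alpha\sqrt{1-\rho})$, and the chain rule gives
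\[
I(u;Y_\alpha)=F(\alpha)-F(\alpha\sqrt{1-\rho}).
\]
In particular $F$ is nondecreasing. In the variable $\ln\alpha$, the right side is an increment of $F$ over a step of length $\frac12\ln\frac1{1-\rho}$. Integrating gives the first bound.

A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to $\N(0,I)$. Since $\E[u\mid Y_\alpha]=\sqrt\rho\,\E[g\mid Y_\alpha]$, we get $I(u;Y_\alpha)\ge\rho\lambda_\sigma(\alpha)/2$. Integrate and let $\rho\to0$.
\end{proof}

\section{Lower bound for low-degree decoders}

A function of $(y,B)$ has \emph{column degree} at most $d$ if it is a sum of terms that each depend on $y$ and on at most $d$ columns of $B$. We require each term to be square integrable under the Gaussian law of those columns, for every fixed $y$. The dependence on $y$, $D$ and $\alpha$ is unrestricted. The class contains all polynomials of degree $d$ in $B$ whose coefficients are arbitrary functions of $y$. A vector-valued function has column degree at most $d$ if each coordinate does.

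\begin{theorem}[Sharp converse for every design]\label{thm:ld}
For every $\eps\in(0,1)$ there are $\theta>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $s\le n^\theta$ and $1\le d\le\theta s$. For all $D$, $\sigma>0$ and $R>1$, every estimator $f$ of column degree at most $d$ satisfies, on the signals~\eqref{eq:flat},
\[
\frac{\E\|f-w\|^2}{s}\ \ge\ 1-\frac m{m^*}-\eps .
\]
\end{theorem}

So for $s=n^{o(1)}$, vanishing relative error at degree $o(s)$ requires $m\ge(1-o(1))m^*$. Degree one attains this threshold under the hypotheses of Theorem~\ref{thm:upper}. Indeed, Stage 1 does not use $B$. The statistic $\langle b_l,\widehat z\rangle/\|\widehat z\|$ is standard normal for $l\notin S$, and is $(1+o(1))\sqrt{q/s}$ in probability for $l\in S$. Thresholding it at $\sqrt{(2+\eps/2)\ln n}$ gives mean squared error $o(s)$.

Throughout this section, $\gamma=\N(0,I_q)$ and
\[
\delta=\rho=\eps/10,\qquad\theta=\delta^2/4,\qquad T=n^{1-\delta},\qquad\tau=(1-3\delta)\rho s\ln n .
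\]
We use two standard inequalities~\cite{Nel,Bor}. Let $X,X'\sim\gamma$ be jointly Gaussian with cross-covariance $\kappa I$, where $\kappa\ge0$. For functions $F,G\ge0$, numbers $a,b>0$ and sets $U,W$,
\begin{align}
\E F(X)G(X')&\le\|F\|_{L^{1+a}(\gamma)}\|G\|_{L^{1+b}(\gamma)}&&\text{if }\kappa^2\le ab,\label{eq:hc}\\
\Pr(X\in U,\,X'\in W)&\ge\gamma(U)^2\gamma(W)^2&&\text{if }\kappa\le1/2.\label{eq:rhc}
\end{align}

\subsection{From information to bounded likelihoods}

\begin{lemma}\label{lem:trunc}
Let $g$ have any law on $\R^q$. Given $g$, let $g_1,\dots,g_s$ be independent samples from $\gamma$ conditioned on $\sum_lg_l=\sqrt s\,g$. Let $u=\sqrt\rho\,g+\sqrt{1-\rho}\,h$ with $h\sim\gamma$ independent. Let $\phi$ be the density of $u$ with respect to $\gamma$, and put $U=\{\phi\le e^\tau\}$. There is a symmetric function $\chi(g_1,\dots,g_s)\in[0,1]$ such that:
\begin{enumerate}
\item $\E\chi\ge\Pr(u\in U)-o(1)$, uniformly in $q$ and the law of $g$;
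\item under the measure $\chi\,d\Pr$, the density of $(g_1,\dots,g_j)$ with respect to $\gamma^{\otimes j}$ is at most $T^j$, for $1\le j\le d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi_0(g)=\Pr(u\in U\mid g)$. For $J\subseteq[s]$ of size $1\le j\le d$, put $\bar g_J=j^{-1/2}\sum_{l\in J}g_l$. Given $g$, this has law $\N(\sqrt{j/s}\,g,(1-j/s)I)$. The centered family $(g_l-\bar g_J/\sqrt j)_{l\in J}$ is independent of $(g,\bar g_J)$ and has the same law as under $\gamma^{\otimes j}$. So under $\chi_0\,d\Pr$ the density of $(g_l)_{l\in J}$ is $\psi_j(\bar g_J)$, where $\psi_j$ is the density of $\bar g_J$ with respect to $\gamma$. The set $W_j=\{\psi_j>T^j\}$ has $\gamma(W_j)\le T^{-j}$.

Let $\kappa^2=j/(\rho s)\le1/4$ and $u'=\kappa u+\sqrt{1-\kappa^2}\,h'$, with a fresh $h'\sim\gamma$. Then $(g,u')$ has the law of $(g,\bar g_J)$. Given $g$, the vectors $u$ and $u'$ are jointly Gaussian with coordinatewise correlation $\kappa\sqrt{(1-\rho)/(1-\kappa^2\rho)}\le1/2$. Standardize them, apply~\eqref{eq:rhc}, and average over $g$ using Jensen's inequality. This gives
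\[
\E\big[\chi_0\,1_{W_j}(\bar g_J)\big]\le\Pr(u\in U,\,u'\in W_j)^{1/2}.
\]
The last probability equals $\E[(\phi1_U)(X)\,1_{W_j}(X')]$ for a $\kappa$-correlated pair $X,X'\sim\gamma$. By~\eqref{eq:hc} with $a=\delta\kappa^2$ and $b=1/\delta$, it is at most
\[
e^{\tau\delta\kappa^2}\,T^{-j\delta/(1+\delta)}\le n^{j\delta(1-3\delta)}\,n^{-j\delta(1-2\delta)}=n^{-j\delta^2}.
\]
Now set $\chi=\chi_0\prod_{1\le|J|\le d}1\{\bar g_J\notin W_{|J|}\}$. The second claim holds by construction. The mass removed from $\chi_0$ is at most $\sum_{j\ge1}(sn^{-\delta^2/2})^j=o(1)$.
\end{proof}

\subsection{From bounded likelihoods to estimation error}

\begin{lemma}\label{lem:ld}
Let $\nu$ be an exchangeable law on $(\R^q)^s$. Suppose that its $j$-fold marginal $\nu_j$ has density at most $K^j$ with respect to $\gamma^{\otimes j}$ for $1\le j\le d$, where $K\ge1$ and $\eta^2:=s^2dK/n\le1/25$. Draw $S$ uniformly, draw the columns in $S$ from $\nu$, and draw the others independently from $\gamma$. Then every real function $f(B)$ of column degree at most $d$ satisfies
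\[
\E(f-w_l)^2\ge(1-16\eta^2)\,s/n\qquad\text{for all }l\in[n].
\]
\end{lemma}

\begin{proof}
Write $\|\cdot\|_\gamma$ for the $L^2$ norm when all columns are independent Gaussians. Let $f=\sum_{|J|\le d}f_J$ be the Hoeffding decomposition. Thus $f_J$ depends on the columns in $J$, it has $\gamma$-mean zero in each of them, and $\|f\|_\gamma^2=\sum_J\|f_J\|_\gamma^2$. By Cauchy--Schwarz, $|\int F\,d\nu_j|\le K^{j/2}\|F\|_\gamma$.

We first bound $\E f^2$ from below. Define
\[
\tilde f_J=\sum_{L\cap J=\emptyset}\Pr(L\subseteq S,\,J\cap S=\emptyset)\int f_{J\cup L}\,d\nu_{|L|}(b_L),
\qquad G=\sum_J\tilde f_J\,1\{J\cap S=\emptyset\}.
\]
Given a set $S$ disjoint from $J$, integration over the columns outside $S$ shows that $f_{J'}\tilde f_J$ has mean zero unless $J'\setminus S=J$. For the same reason the terms of $G$ are orthogonal. Hence $\E fG=\sum_J\|\tilde f_J\|_\gamma^2\ge\E G^2$, and Cauchy--Schwarz gives $\E f^2\ge\sum_J\|\tilde f_J\|_\gamma^2$.

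The term $L=\emptyset$ of $\tilde f_J$ is $f_J$ times a number in $[1-ds/n,1]$. The terms with $|L|=j\ge1$ have total squared norm at most
\[
\sum_J\Big(\sum_{|L|=j,\,L\cap J=\emptyset}(s/n)^jK^{j/2}\|f_{J\cup L}\|_\gamma\Big)^2\le(s/n)^{2j}K^jn^jd^j\|f\|_\gamma^2=\eta^{2j}\|f\|_\gamma^2 .
\]
The triangle inequality now gives $(\E f^2)^{1/2}\ge\big(1-\eta^2-\frac\eta{1-\eta}\big)\|f\|_\gamma\ge\frac12\|f\|_\gamma$.

Next, $\E fw_l=\sum_J\Pr(J\cup\{l\}\subseteq S)\int f_J\,d\nu_{|J|}$. Therefore
\[
(\E fw_l)^2\le\|f\|_\gamma^2\sum_J(s/n)^{2|J\cup\{l\}|}K^{|J|}
\le\|f\|_\gamma^2\,(s/n)^2(1+K)\,e^{s^2K/n}\le16K(s/n)^2\,\E f^2 .
\]
Expanding the square and minimizing over the value of $\E f^2$ gives $\E(f-w_l)^2\ge s/n-16K(s/n)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
We may assume $m\le m^*$. Condition on $(\alpha,y)$. The set $S$ remains uniform, and the columns outside it remain independent Gaussians. The list of columns in $S$ is independent of $S$ and has the form in Lemma~\ref{lem:trunc}, with $g$ drawn from its posterior. Take the resulting weight $\chi$, and let $p=\E[\chi\mid\alpha,y]$.

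If $p\ge\delta$, the law reweighted by $\chi/p$ satisfies Lemma~\ref{lem:ld} with $K=T/\delta$ and $\eta^2\le n^{3\theta-\delta}/\delta=o(1)$. Since $\chi\le1$, in all cases
\[
\E\big[\|f-w\|^2\mid\alpha,y\big]\ge s\,(p-\delta-o(1)).
\]
For fixed $\alpha$, the variable $\ln\phi(u)$ is the information density of $u$ and $Y_\alpha$. Its mean is $I(u;Y_\alpha)$, and its negative part has mean at most $1$. Markov's inequality and Lemma~\ref{lem:cons}, averaged over $\alpha$, give
\[
\Pr(u\notin U)\le\frac1\tau\Big(1+\frac{\rho\,mC}{2(1-\rho)\ln R}\Big)
=\frac{m/m^*}{(1-\delta)(1-3\delta)}+o(1)\le\frac m{m^*}+7\delta+o(1).
\]
Since $\E p\ge\Pr(u\in U)-o(1)$, the relative error is at least $1-m/m^*-8\delta-o(1)$.
\end{proof}

\section{Lower bounds for all efficient decoders}

Low-degree bounds do not cover lattice reduction, which is known to solve some periodic problems at very low noise~\cite{SZB}. We now treat all polynomial-size circuits. A circuit may depend arbitrarily on $D$ and $\alpha$, so unlimited preprocessing of the design is allowed. It reads polynomially many bits of each real input. As usual, we describe reductions over the reals; carrying them out to sufficient polynomial precision changes all probabilities by $o(1)$.

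We use the standard subexponential form of LWE~\cite{Reg}, which is supported by quantum reductions from worst-case lattice problems~\cite{PRS}.

\begin{assumption}[LWE]\label{ass}
There is $c_0\in(0,1/2)$ such that the following holds for large $\ell$, for $Q=2^{\lceil\ell^{c_0}\rceil}$ and for $n\le Q$. Let $H\in\Z_Q^{\ell\times n}$ and $a\in\Z_Q^\ell$ be uniform, and let $\xi\sim\N(0,\ell I_n)$. Given $H$, no circuit of size $Q$ distinguishes $(H^Ta+\xi)/Q\bmod1$ from a uniform element of $(\R/\Z)^n$ with advantage $1/Q$.
\end{assumption}

Put $c=c_0/4$ and $\sigma'=\sigma s^{-11}$. We work in the range
\begin{equation}\label{eq:regime}
s\le\sqrt n,\qquad\max\{n,R,\|D\|,1/\sigma\}\le\exp(s^c),\qquad q\le m\le s^2 .
\end{equation}
This permits sparsities from a power of $\ln n$ up to $\sqrt n$. The last condition is harmless: $D$ can be restricted to its row space, and $m^*=o(s^2)$ for bounded $\sigma$. A decoder \emph{succeeds} if it outputs an $s$-set containing at least half of $S$.

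\subsection{Approximate periods}

\begin{lemma}[Period lattice]\label{lem:per}
Let $q\le m$, $\beta>0$, $\eps\in(0,1)$ and $K=22/\eps$. There are an integer $r\le\lambda_{\sigma'}(\beta)/(1-\eps)$ and a matrix $P=[P_1\ P_2]\in\R^{q\times q}$ such that:
\begin{enumerate}
\item the singular values of $P$ lie in $[\sqrt{\eps/m},\,Km]$;
\item $P_2$ has $r$ orthonormal columns, and they are orthogonal to those of $P_1$;
\item every column $p$ of $P_1$ satisfies $\|\exp(i\beta Dp)-\mathbf1\|\le K\sigma'\sqrt m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Generate $Y_\beta$ at noise level $\sigma'$. Let $g,g'$ be independent samples from the posterior, let $\mu$ be its mean, and put $p=g-g'$. Then $\E pp^T=2(I-\E\mu\mu^T)$, and $\E\mu\mu^T$ has trace $\lambda_{\sigma'}(\beta)$. Let $V$ be the span of the eigenvectors of $\E\mu\mu^T$ with eigenvalue at most $1-\eps$. Its codimension $r$ obeys the stated bound, and $\E\langle p,v\rangle^2\ge2\eps$ for unit vectors $v\in V$.

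Let $\mathcal P$ be the compact set of vectors that have norm at most $K\sqrt m$ and satisfy the inequality in (3). Both $\exp(i\beta Dg)$ and $\exp(i\beta Dg')$ differ from $Y_\beta$ by a vector distributed as the noise. Hence $\E\|\exp(i\beta Dp)-\mathbf1\|^2\le8m\sigma'^2$. Also $\E\|p\|^2\le2m$, so $\Pr(p\notin\mathcal P)\le10/K^2$. Since $g$ and $g'$ are marginally standard Gaussian, $\E\langle p,v\rangle^4\le48$. It follows that
\[
\E\big[\langle p,v\rangle^2\,1\{p\notin\mathcal P\}\big]\le\sqrt{480}/K\le\eps .
\]
So for every unit $v\in V$, some $p\in\mathcal P$ has $|\langle p,v\rangle|\ge\sqrt\eps$.

Let $\Pi$ be the projection onto $V$. As in Auerbach's lemma, choose the columns $p_1,\dots,p_{q-r}$ of $P_1$ in $\mathcal P$ to maximize the volume spanned by the $\Pi p_j$. This volume is positive. By Cramer's rule, each $\Pi p$ with $p\in\mathcal P$ is a combination of the $\Pi p_j$ with coefficients in $[-1,1]$. Thus
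\[
\sqrt\eps\le\sum_j|\langle p_j,v\rangle|\le\sqrt m\,\|P_1^Tv\|\qquad\text{for unit }v\in V .
\]
The least singular value of $\Pi P_1$, and hence of $P_1$, is therefore at least $\sqrt{\eps/m}$. Also $\|P_1\|\le Km$. Take for $P_2$ an orthonormal basis of the orthogonal complement of the range of $P_1$.
\end{proof}

\subsection{The reduction}

\begin{theorem}[Converse for all circuits]\label{thm:lwe}
Under Assumption~\ref{ass} and~\eqref{eq:regime}, for every design $D$, circuits of size $\mathrm{poly}(n)$ with input $(y,B)$ succeed on the signals~\eqref{eq:flat} with probability at most
\[
100\,\frac{m\,C(\sigma')\ln s}{s\ln n\,\ln R}+o(1).
\]
In particular, for fixed $\sigma$, constant success probability requires $m=\Omega(s\ln n\ln R/\ln^2s)$.
\end{theorem}

\begin{proof}
Let $\beta=\alpha s^{-9/2}$. By Lemma~\ref{lem:cons} and Markov's inequality, the first term bounds the probability that $\lambda_{\sigma'}(\beta)>s\ln n/(100\ln s)$. Fix any other $\alpha$. We show that the success probability is $o(1)$, uniformly in $\alpha$. Take $P$ from Lemma~\ref{lem:per} with $\eps=1/2$, so that $r\le s\ln n/(50\ln s)$.

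\emph{Step 1: prescribing $B$ modulo the lattice.} The matrix $\Sigma=s^8P^{-1}P^{-T}$ satisfies $s^2I\preceq\Sigma\preceq(s^{10}/\eps)I$ for large $s$. Given $U\in(\R/\Z)^{q\times n}$, draw $Z'$ with i.i.d.\ $\N(0,\Sigma-s^2I)$ columns. Then draw each entry $Z''_{jl}$ from the coset $U_{jl}-Z'_{jl}+\Z$, with weights proportional to the density $\varphi$ of $\N(0,s^2)$. Set
\[
Z=Z'+Z'',\qquad B=s^{-4}PZ .
\]
Then $Z\equiv U\pmod1$ and $DBx=\beta DPZw$. For any $U$, all entries of $Z$ are at most $s^6$ in absolute value, except with probability $qn\,e^{-\Omega(s^2)}=o(1)$.

If $U$ is uniform, then $Z''$ is independent of $Z'$ and has i.i.d.\ entries with density $\varphi(z)/\sum_{a\in\Z}\varphi(z+a)$. By Poisson summation the denominator is $1+O(e^{-s^2})$. So $B$ is within $o(1)$ of a standard Gaussian matrix in total variation.

\emph{Step 2: inserting LWE samples.} Let $\ell=\lfloor s^{1/3}\rfloor$, so that $\ln Q/s^c\to\infty$ and $\ell\ln Q=o(\sqrt s)$. Replace the uniform matrix by
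\[
U=(GH+\Xi)/Q\bmod1,
\]
where $G\in\Z_Q^{q\times\ell}$ is uniform and $\Xi$ has i.i.d.\ $\N(0,\ell)$ entries. A polynomial-size circuit can take $U$, build $B$, draw its own $w$ and $e$, run the decoder, and test for success. By Assumption~\ref{ass} and a hybrid argument over the rows, the replacement changes the success probability by at most $q/Q=o(1)$.

\emph{Step 3: discarding the periods.} We can now write
\[
Zw=h+v+\Xi w/Q,\qquad h\in\Z^q,\qquad v=(GHw\bmod Q)/Q\in[0,1)^q .
\]
With probability $1-o(1)$ we have $\|\Xi w\|\le s^3$ and $\|h\|_\infty\le2s^7$. Let $h'$ be $h$ with its first $q-r$ entries set to zero. By Lemma~\ref{lem:per} and~\eqref{eq:regime},
\[
\big\|e^{i\beta DPZw}-e^{i\beta DP(h'+v)}\big\|\le m\cdot2s^7\cdot K\sigma'\sqrt m+\beta\|D\|\|P\|s^3/Q=o(\sigma).
\]
Shifting the mean of the noise by $o(\sigma)$ costs $o(1)$ in total variation. We may therefore give the decoder $y'=\exp(i\beta DP(h'+v))+e$ in place of $y$.

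\emph{Step 4: counting.} Condition on $G,H,\Xi,Z,e$ and the decoder's coins, all of which are independent of $w$. The output now depends on $w$ only through $(Hw\bmod Q,\,h')$. On the event above, this pair takes at most $Q^\ell s^{8r}$ values. A fixed $s$-set contains half of $S$ with probability at most $2^s(s/n)^{s/2}\le2^sn^{-s/4}$. So the success probability is at most
\[
Q^\ell\,n^{8s/50}\,2^s\,n^{-s/4}+o(1)=o(1).\qedhere
\]
\end{proof}

Instead of counting the information in the last $r$ coordinates, we can keep them as linear measurements.

\begin{theorem}[Reduction to linear measurements]\label{thm:red}
Suppose that Assumption~\ref{ass} and~\eqref{eq:regime} hold, and fix $\eps\in(0,1)$. Suppose that circuits of size $\mathrm{poly}(n)$ succeed with probability at least $\eps$ at every gain $\alpha\in[1,R]$. Then for some
\[
r\le\frac{m\,C(\sigma')}{(1-\eps)\ln R}
\]
there is a circuit of size $\mathrm{poly}(n)$ that, given a standard Gaussian $B'\in\R^{r\times n}$ and a vector $z'$ with $\|z'-B'w\|\le e^{-\sqrt s}$, succeeds with probability at least $e^{-\sqrt s}$.
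\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cons}, some $\alpha\in[1,R]$ has $\lambda_{\sigma'}(\beta)\le mC(\sigma')/\ln R$, where $\beta=\alpha s^{-9/2}$. Take $P$ and $r$ from Lemma~\ref{lem:per}. For Gaussian $B$, the last $r$ rows of $Z=s^4P^{-1}B$ equal $s^4P_2^TB$ and are independent of the others. Use $s^4B'$ for these rows, and apply Steps 1--3 to the first $q-r$ rows only. The decoder then succeeds with probability $\eps-o(1)$ on the features
\[
\exp\big(i\beta D(P_1v+s^4P_2z')\big)+e ,
\]
because $\beta\|D\|s^4e^{-\sqrt s}=o(\sigma)$. To form them we need only $z'$ and $Hw\bmod Q$. A uniform guess of the latter is correct with probability $Q^{-\ell}=e^{-o(\sqrt s)}$.
\end{proof}

If $\ln(1/\sigma)/\ln s\to\infty$, then $C(\sigma')\sim C$. In that range, beating $2s\ln(n/s)\ln R/C$ by a constant factor would beat the $\ell_1$ threshold $2s\ln(n/s)$ for linear measurements by essentially the same factor, at the stated precision and success probability.

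\subsection{Consequences}

We can now drop the factorization $A=DB$.

\begin{corollary}[Arbitrary universal matrices]\label{cor:any}
Suppose that Assumption~\ref{ass} holds. Fix $\sigma$, and let $s\le n^{1/6}$, $R\ge4$ and $n,R\le\exp(s^c)$. Let $A\in\R^{m\times n}$ have any distribution with $\|A\|\le\exp(s^c)$, and allow a decoding circuit of size $\mathrm{poly}(n)$ that depends arbitrarily on $A$. Suppose that for each orthogonal $\Psi$ and each $s$-sparse $x$ with $\|x\|\le R$, the circuit maps $\Psi$ and $\exp(iA\Psi x)+e$ to within distance $1$ of $x$, with probability at least $2/3$. Then
\[
m=\Omega\big(s\ln n\ln R/\ln^2s\big).
\]
The conclusion holds even if the guarantee is required only for flat signals.
\end{corollary}

\begin{proof}
We may assume $m\le s^2$. Take $\Psi$ Haar distributed, and take $x$ flat and supported on the first $n'=\lfloor n/s^3\rfloor$ coordinates. If $\|\widehat x-x\|\le1$, the $s$ largest entries of $\widehat x$ miss at most $2s/\alpha^2$ elements of $S$. Since $\Pr(\alpha\ge2)\ge1/2$, some fixed $A$ gives success probability at least $1/3$.

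After rotating coordinates, $A=\sqrt n\,D\,[I_q\ 0]$ with $q\le m$. The features then follow~\eqref{eq:model}, where $B$ is $\sqrt n$ times the upper left $q\times n'$ block of $\Psi$. Since $qn'/n\to0$, this matrix is within $o(1)$ of a standard Gaussian matrix in total variation~\cite[Theorem 1]{JM}.

Given $B$, we can sample $\Psi$ efficiently from its conditional law. Complete the block to any orthogonal matrix, then multiply on the left by $\mathrm{diag}(I_q,O_1)$ and on the right by $\mathrm{diag}(I_{n'},O_2)$, with $O_1,O_2$ Haar. These multiplications preserve Haar measure and act transitively on the completions. Theorem~\ref{thm:lwe} now applies in dimension $n'$, since $s^2\le n'$ and $\ln n'=\Omega(\ln n)$.
\end{proof}

For example, take $R=n$ and $s=\lceil(\ln n)^{1/c}\rceil$. Exhaustive search recovers any $s$-sparse signal from $O(s\ln n)$ features. Efficient universal recovery needs $\Omega(s\ln^2n/(\ln\ln n)^2)$, and Algorithm~\ref{alg} uses $O(s\ln^2n)$. For flat signals with $s=\lfloor n^{1/6}\rfloor$ and $\ln R=s^c$, the gap is polynomial: $O(s\ln s)$ against $\Omega(s^{1+c}/\ln s)$.

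The lower bounds also cover other periodic links. Noisy real sine features are the imaginary part of~\eqref{eq:model}, so every lower bound applies to them unchanged. Finally, consider the universal quantizer of~\cite{Bou}, which reports $\mathrm{sign}\sin((DBx)_j+\zeta_j)$ for known, independent, uniform dithers $\zeta_j$. A known phase shift can be absorbed into the dithers, so Lemma~\ref{lem:cons} and Theorem~\ref{thm:ld} hold with $C=\ln2$. For Theorem~\ref{thm:lwe} and Corollary~\ref{cor:any}, run the proofs with $\sigma=1/s$. Step 3 then moves the phases, modulo $2\pi$, by $o(1)$ in $\ell_1$ norm, so with probability $1-o(1)$ no bit changes. Under Assumption~\ref{ass}, efficient decoding of such a quantizer therefore needs $\Omega(s\ln n\ln R/\ln^2s)$ bits for every matrix allowed by Corollary~\ref{cor:any}. In both examples above, this exceeds the Kolmogorov entropy of the signal class by an unbounded factor.

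\end{document}
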